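\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Local Minimizers in Vector-wise Joint Diagonalization:\\ Gap-Free Bounds and the Sharp Noise Threshold of the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

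\begin{document}
\maketitle

\begin{abstract}
Vector-wise joint diagonalization, introduced by Li, Lu and Yu, seeks approximate common eigenvectors of real symmetric $n\times n$ matrices $A,B$ by minimizing $\|Av-\lambda v\|^2+\|Bv-\mu v\|^2$ over real $\lambda,\mu$ and unit vectors $v$. We prove that, for arbitrary $A$ and $B$, every local minimum value is at most $\|[A,B]\|$, and that the constant $1$ is optimal. Suppose further that $(A,B)$ is within $\epsilon$ of a commuting pair whose $n$ eigenvalue pairs are $\gamma$-separated, with $\epsilon/\gamma$ below an absolute constant. Then there are exactly $n$ local minimizers up to sign, and their Gram matrix is within $O(\epsilon^2/\gamma^2)$ of the identity in operator norm. In the Gaussian model of Li, Lu and Yu, this raises the admissible size of a worst-case perturbation from $n^{-3/2-o(1)}$ to $o(n^{-3/4})$, and we show that the exponent $3/4$ is sharp. We also study their approximate Newton method, with the projected Euclidean Hessian and without deflation constraints. From almost every starting vector its limiting cost is at most $\|[A,B]\|$. Under the gap condition its convergence factor is $O(\|[A,B]\|^2/\gamma^4)$, whereas the earlier bound was of order $\|[A,B]\|^{1/2}$.
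\end{abstract}

\noindent\textbf{Keywords:} almost commuting matrices; joint diagonalization; local minimizers; quadratic pseudospectrum; approximate Newton method; Gaussian orthogonal ensemble.

\section{Introduction}

Commuting symmetric matrices share an orthonormal eigenbasis, and one would like to know how much of this survives when the commutator is merely small. Lin's theorem \cite{Lin} says that two almost commuting Hermitian contractions are close to a commuting pair, uniformly in the dimension. Kachkovskiy and Safarov \cite{KS} obtained the optimal bound $C\|[A,B]\|^{1/2}$ for the distance; see \cite{BK} for recent work in the Hilbert--Schmidt norm. For real symmetric $A,B$, the computational counterpart is
\begin{equation}\tag{OP}
\min\ \mathcal J(D_1,D_2,U):=\|U^TAU-D_1\|^2+\|U^TBU-D_2\|^2
\end{equation}
over diagonal $D_1,D_2$ and orthogonal $U$. Li, Lu and Yu \cite{LLY} proposed to build $U$ one column at a time from local minimizers of
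\begin{equation}\tag{OP$_1$}\label{OP1}
\min_{\Lambda=(\lambda,\mu)\in\R^2,\ v\in\Sp}\ \cL(\Lambda,v):=\|Av-\lambda v\|^2+\|Bv-\mu v\|^2 .
\end{equation}
The method is called vector-wise joint diagonalization (VJD). Its justification is a theorem about the following \emph{Gaussian model}. Let $N_1,N_2$ be commuting matrices with a Haar distributed common eigenbasis. Their eigenvalue lists, both in increasing order, are drawn independently from the eigenvalue density of the Gaussian orthogonal ensemble (GOE),
\begin{equation}\label{goe}
\varphi(x)\propto e^{-|x|^2/2}\prod_{j<k}(x_k-x_j),\qquad x_1\le\dots\le x_n .
\end{equation}

\begin{theorem}[{\cite[Theorem 2.13]{LLY}}]\label{old}
Take $(N_1,N_2)$ from the Gaussian model, and let $A=N_1+E_1$, $B=N_2+E_2$ with $\epsilon=\|E_1\|+\|E_2\|\le n^{-3/2-o(1)}/8$. With probability $1-o(1)$, problem \eqref{OP1} has at least $n$ local minimizers, whose vectors satisfy $|\ip{v_j}{v_k}|=O(n^{3/2+o(1)}\epsilon)$ for $j\ne k$.
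\end{theorem}

Theorem \ref{old} does not exclude further local minimizers with large cost, in which a descent method could be trapped. It rests on a spectral gap, and it does not say whether $n^{-3/2}$ is the right scale. This paper settles these points.

We first recall related work. Jacobi methods \cite{BBM,CS} are the classical tools for joint diagonalization. He and Kressner \cite{HK} proved that diagonalizing a random linear combination gives a Frobenius error proportional to the distance from a commuting family. Their bound needs no gap and carries a factor polynomial in $n$. Sutton \cite{Sut} gave a deterministic method for pairs. Single approximate common eigenvectors are studied in \cite{CF}. The work closest to ours, after \cite{LLY}, is that of Cerjan, Loring and Vides \cite{CLV} on the quadratic pseudospectrum, which is defined through $\min_v\cL(\Lambda,v)$; see \cite{GMR,CIL} for the link with uncertainty relations. Applied at an eigenvalue of $A+\ii B$, Proposition II.4 of \cite{CLV} shows that the \emph{global} minimum of $\cL$ is at most $\|[A,B]\|$. Their Lemma II.3 bounds the overlap of two approximate eigenvectors linearly in the residuals. For noncommuting matrices we know of no earlier result that controls all \emph{local} minimizers.

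The first result here needs no gap and no smallness assumption. Theorem \ref{free} shows that every local minimum value of \eqref{OP1} is at most $\|[A,B]\|$. It is also at most $3\epsilon^2$ when $(A,B)$ is within $\epsilon$ of a commuting pair. The theorem extends to $m$ matrices, and for $m\ge3$ we find the optimal constant in the second bound. The commuting case is \cite[Proposition 2.2]{LLY}.

Next, suppose that the $n$ eigenvalue pairs of the commuting pair are $\gamma$-separated and that $\epsilon/\gamma$ is below an absolute constant. Theorem \ref{gap} shows that there are exactly $n$ local minimizers and that their Gram matrix is $I+O(\epsilon^2/\gamma^2)$ in operator norm. The error is thus of second order and free of $n$. In the Gaussian model $\gamma$ turns out to have order $n^{-3/4}$. This gives our main result, Theorem \ref{main}, which improves Theorem \ref{old} as follows, with probability $1-o(1)$.
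\begin{center}
\begin{tabular}{l|l|l}
& Theorem \ref{old} & Theorem \ref{main}\\ \hline
size $\epsilon$ of the perturbation & $n^{-3/2-o(1)}$ & $o(n^{-3/4})$, sharp in the worst case\\
number of local minimizers & at least $n$ & exactly $n$\\
Gram matrix minus $I$ & $n^{3/2+o(1)}\epsilon$, entrywise & $n^{3/2+o(1)}\epsilon^2$, operator norm
\end{tabular}
\end{center}

Finally we turn to algorithms, in exact arithmetic. In \cite[Theorem 4.1]{LLY}, an approximate Newton method for \eqref{OP1} is shown to converge to a stationary point with factor $O(\|[A,B]\|^{1/2})$, under nonsingularity assumptions and for a class of approximate Hessians. We treat one member of this class, the projected Euclidean Hessian. Theorem \ref{conv} shows that, for all $A,B$ and almost every starting vector, the limiting cost is at most $\|[A,B]\|$. Under the gap condition the factor is $O(\|[A,B]\|^2/\gamma^4)$. Under the same condition, Theorem \ref{vjd} shows that the $n$ minimizers can be computed and yield $\mathcal J\le C\|[A,B]\|^2/\gamma^2$. Quadratic scaling of $\mathcal J$ was observed numerically in \cite[Section 5.2]{LLY}, where the lower bound was proved.

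Section \ref{s2} analyzes the local minimizers. Section \ref{s3} recalls the algorithms and Section \ref{s4} bounds their errors. Section \ref{s5} gives examples of sharpness, and Appendix \ref{app} contains the random matrix estimates.

\medskip\noindent\textbf{Notations.}
\begin{itemize}
\item Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean or operator norm. We identify $\R^2$ with $\C$. When counting minimizers we identify $v$ with $-v$.
\item For real symmetric $A_1,\dots,A_m$ we write $A_a=N_a+E_a$, where the $N_a$ are commuting and symmetric. The \emph{size} of the perturbation is the norm $\|\sum_aE_a^2\|^{1/2}$, which is at most $\sum_a\|E_a\|$. The letter $\epsilon$ denotes any positive upper bound for the size. For pairs, $(A_1,A_2)=(A,B)$ and $\delta:=\|[A,B]\|$.
\item We work in a common orthonormal eigenbasis $e_1,\dots,e_n$ of the $N_a$, with joint eigenvalues $z_1,\dots,z_n\in\R^m$. Put $\gamma_j=\min_{k\ne j}|z_j-z_k|$ and $\gamma=\min_j\gamma_j$.
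\item The letters $C,c$ denote positive absolute constants that may change between occurrences. The absolute constant $c_0\in(0,1/12]$ is taken small enough for all the proofs.
\end{itemize}

\section{Analysis of local minimizers of (OP$_1$)}\label{s2}

Up to the end of Theorem \ref{free} we allow $m\ge2$ matrices. For $\Lambda=(\lambda_a)\in\R^m$ and $v\in\Sp$ set
\[
Q(\Lambda)=\sum_a(A_a-\lambda_a)^2,\quad \cL(\Lambda,v)=\ip{v}{Q(\Lambda)v},\quad \Lambda(v)=(\ip{v}{A_av})_a,\quad \tL(v)=\cL(\Lambda(v),v).
\]
Then $\cL(\Lambda,v)=\tL(v)+|\Lambda-\Lambda(v)|^2$. So the stationary points and local minimizers of $\cL$ are the points $(\Lambda(v),v)$ coming from those of $\tL$; compare \cite[Lemma 3.2]{LLY}. At such a point we abbreviate
\[
Q=Q(\Lambda),\qquad X_a=A_a-\lambda_a,\qquad r_a=X_av\perp v,\qquad \xi=\tL(v)=\sum_a\|r_a\|^2 .
\]
For every $v$, the gradient on the sphere is $\grad\tL(v)=2(Q(\Lambda(v))-\tL(v))v$. Stationarity therefore means $Qv=\xi v$. In that case, for a unit vector $q\perp v$ and $v_t=v\cos t+q\sin t$,
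\[
\tL(v_t)=\cL(\Lambda,v_t)-|\Lambda(v_t)-\Lambda|^2=\xi+t^2\Big(\ip{q}{(Q-\xi)q}-4\sum_a\ip{q}{r_a}^2\Big)+O(t^3),
\]
so that
\begin{equation}\label{hess}
\Hess\tL(v)=2\Big(Q-\xi-4\sum_ar_ar_a^T\Big)\quad\text{on }v^\perp .
\end{equation}
A stationary point is \emph{second-order stationary} if this Hessian is positive semidefinite. Every local minimizer has this property. The matrix in \eqref{hess} annihilates $v$, so the property is equivalent to
\begin{equation}\label{soc}
\ip{q}{Qq}\ge\xi\|q\|^2+4\sum_a\ip{q}{r_a}^2\qquad\text{for all }q\in\R^n .
\end{equation}

Let $f_1(\Lambda)\le f_2(\Lambda)\le\cdots$ be the eigenvalues of $Q(\Lambda)$. By \eqref{soc}, $\xi=f_1(\Lambda)$ at a second-order stationary point. Let $d_1(\Lambda)\le d_2(\Lambda)\le\cdots$ be the distances $|\Lambda-z_j|$ in increasing order. The numbers $\sqrt{f_k}$ and $d_k$ are the singular values of the block columns $(A_a-\lambda_a)_a$ and $(N_a-\lambda_a)_a$. Their difference $(E_a)_a$ has norm at most $\epsilon$, so Weyl's inequality gives
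\begin{equation}\label{weyl}
\big|\sqrt{f_k(\Lambda)}-d_k(\Lambda)\big|\le\epsilon .
\end{equation}

We shall sum \eqref{soc} over $m$ test vectors, one for each coordinate. Trial vectors of the form $X_av$ are familiar from commutator sum rules such as those of \cite{HS}. Let $\mathcal C$ be the $mn\times mn$ matrix with blocks $C_{ab}=[A_a,A_b]$. Let
\[
\kappa_m=\tfrac12\big(m-1+\sqrt{(m-1)(m+3)}\big)\in(m-1,m)
\]
be the positive root of $\kappa^2=(m-1)(\kappa+1)$.

\begin{theorem}\label{free}
Let $A_1,\dots,A_m$ be arbitrary real symmetric matrices, $m\ge 2$. Let $(\Lambda,v)$ be a second-order stationary point of $\cL$, for instance a local minimizer, with value $\xi$.
\begin{enumerate}
\item[(i)] We have $\xi\le\frac m2\|\mathcal C\|$. For a pair, this reads $\xi\le\|[A,B]\|$.
\item[(ii)] For any decomposition $A_a=N_a+E_a$ as in the Notations, $\min_j|\Lambda-z_j|\le(1+\kappa_m)\epsilon$. Moreover, $\xi\le3\epsilon^2$ if $m=2$, and $\xi\le\kappa_m^2\epsilon^2$ if $m\ge3$.
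\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $X_ar_b-X_br_a=C_{ab}v$ and
$\ip{X_ar_b}{X_br_a}=\ip{X_br_b}{X_ar_a}+\ip{r_b}{C_{ab}r_a}$. Also $\sum_aX_ar_a=Qv=\xi v$. Expanding $\sum_{a,b}\|C_{ab}v\|^2$ with these relations gives
\[
\sum_{a,b}\|X_ar_b\|^2-\xi^2=\frac12\sum_{a,b}\|C_{ab}v\|^2+\sum_{a,b}\ip{r_b}{C_{ab}r_a}\le\frac m2\|\mathcal C\|^2+\|\mathcal C\|\xi .
\]
The left side equals $\sum_b\ip{r_b}{(Q-\xi)r_b}$. By \eqref{soc} it is at least $4\sum_b\|r_b\|^4\ge4\xi^2/m$. Hence $(\xi-\frac m2\|\mathcal C\|)(\frac4m\xi+\|\mathcal C\|)\le0$, which proves (i).

(ii) Rescale so that $\epsilon=1$. Put $Y_a=N_a-\lambda_a$ and $K=\sum_aY_a^2$. If $K$ is singular, then $d_1(\Lambda)=0$ and $\xi\le1$ by \eqref{weyl}, and we are done. Otherwise define
\[
h=\ip{v}{K^{-1}v}^{-1/2}\ge d_1(\Lambda),\qquad q_b=hY_bK^{-1}v,\qquad t=\sum_a\ip{r_a}{q_a}.
\]
Since the $Y_a$ commute,
\[
\sum_b\|q_b\|^2=1,\qquad \sum_{a,b}\|Y_aq_b\|^2=h^2,\qquad\sum_a\ip{v}{Y_aq_a}=h .
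\]
By the Cauchy--Schwarz inequality, $t^2\le\xi$, and $k:=h-t=-\sum_a\ip{E_av}{q_a}$ lies in $[-1,1]$. In particular $t\ge-1$.

In $(\R^n)^{m\times m}$ consider $\mathbf x=(X_aq_b)$, $\mathbf y=(Y_aq_b)$, and the unit vector $\mathbf u$ whose diagonal entries are $v/\sqrt m$ and whose other entries vanish. Then $\|\mathbf x-\mathbf y\|\le1$, $\ip{\mathbf x}{\mathbf u}=t/\sqrt m$ and $\ip{\mathbf y}{\mathbf u}=h/\sqrt m$. Summing \eqref{soc} over the $q_b$ gives $\|\mathbf x\|^2\ge\xi+4t^2/m$. The components orthogonal to $\mathbf u$ therefore satisfy
\[
m\|\mathbf x_\perp\|^2\ge m\xi+3t^2,\qquad m\|\mathbf y_\perp\|^2=(m-1)h^2,\qquad m\|\mathbf x_\perp-\mathbf y_\perp\|^2\le m-k^2 .
\]
The function $k\mapsto k\sqrt{m-1}+\sqrt{m-k^2}$ increases on $[-1,1]$, because $m\ge2$. So the triangle inequality gives
\[
\sqrt{m\xi+3t^2}\le(t+k)\sqrt{m-1}+\sqrt{m-k^2}\le(t+2)\sqrt{m-1},
\]
that is,
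\begin{equation}\label{quad}
m\xi\le(m-4)t^2+4(m-1)(t+1).
\end{equation}
Since $t^2\le\xi$, we get $t^2\le(m-1)(t+1)$. Hence $t\le\kappa_m$ and $d_1(\Lambda)\le h\le1+\kappa_m$. For $m=2$ the right side of \eqref{quad} is $6-2(t-1)^2\le6$. For $m\ge3$ it increases on $[-1,\kappa_m]$, as one sees from its derivative at the two endpoints, and it equals $m\kappa_m^2$ at $t=\kappa_m$.
\end{proof}

From now on $m=2$, except in Example \ref{cube}. Note that $1+\kappa_2<8/3$. The next result adds uniqueness to the existence theorem \cite[Theorem 2.6]{LLY} when the eigenvalue pair is simple.

\begin{proposition}\label{unique}
Suppose that $\epsilon\le\gamma_j/12$. Then exactly one second-order stationary point $(\Lambda_j,v_j)$ satisfies $|\Lambda_j-z_j|<\frac83\epsilon$. It is a local minimizer with positive definite Hessian. With $\xi_j=\tL(v_j)$,
\[
|\Lambda_j-z_j|\le2\epsilon,\qquad \xi_j\le\epsilon^2,\qquad f_2(\Lambda_j)\ge\tfrac9{16}\gamma_j^2 .
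\]
\end{proposition}

\begin{proof}
On the disc $|\Lambda-z_j|<\frac83\epsilon$, inequality \eqref{weyl} gives $\sqrt{f_1}\le\frac{11}3\epsilon$ and $\sqrt{f_2}\ge\frac{25}3\epsilon$. Hence $f_2>5f_1$ there. So $f_1$ is a simple eigenvalue and is smooth. If $v$ is its unit eigenvector, then $\nabla f_1=2(\Lambda-\Lambda(v))$.

Fix a unit direction $\omega\in\R^2$, and let $y$ be the component of $\sum_a\omega_a(A_a-\lambda_a)v$ orthogonal to $v$. Then $\|y\|^2\le f_1$, and the second-order perturbation formula for a simple eigenvalue gives
\[
\partial_\omega^2f_1=2-8\ip{y}{(Q-f_1)^{-1}y}\ge2-\frac{8f_1}{f_2-f_1}>0 .
\]
Thus $f_1$ is strictly convex on the disc. By \eqref{weyl}, $f_1(z_j)\le\epsilon^2$, while $f_1>\epsilon^2$ at points of the disc with $|\Lambda-z_j|>2\epsilon$. So $f_1$ has exactly one critical point $\Lambda_j$ in the disc, and $|\Lambda_j-z_j|\le2\epsilon$ and $f_1(\Lambda_j)\le\epsilon^2$.

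With its eigenvector $v_j$, this is a stationary point of $\cL$, at which \eqref{hess} is at least $2(f_2-5f_1)>0$. Conversely, a second-order stationary point over the disc has $\xi=f_1(\Lambda)$ and $\Lambda=\Lambda(v)$, so it gives a critical point of $f_1$. Finally, $\sqrt{f_2(\Lambda_j)}\ge\gamma_j-3\epsilon\ge\frac34\gamma_j$.
\end{proof}

Two lemmas prepare the orthogonality estimates. The first explains why overlaps are of second order.

\begin{lemma}\label{ident}
Any two stationary points $(\Lambda,v)$ and $(\Lambda',v')$ satisfy
\[
\big(|\Lambda-\Lambda'|^2-\xi-\xi'\big)\ip{v}{v'}=-2\sum_a\ip{r_a}{r_a'} .
\]
\end{lemma}

\begin{proof}
Since $Q(\Lambda)v=\xi v$ and $X_av'=r_a'+(\lambda_a'-\lambda_a)v'$, we have
\[
\xi\ip{v}{v'}=\sum_a\ip{r_a}{r'_a}+\sum_a(\lambda_a'-\lambda_a)\ip{r_a}{v'} .
\]
Exchange the two points and add the two equations. Then use $\ip{r_a}{v'}-\ip{r_a'}{v}=(\lambda_a'-\lambda_a)\ip{v}{v'}$.
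\end{proof}

The second lemma is an instance of the Fourier method of Bhatia, Davis and McIntosh \cite{BDM}.

\begin{lemma}\label{schur}
Let $z_1,\dots,z_n\in\C$ be $\gamma$-separated. For a complex matrix $Y$, let $\cM(Y)$ have zero diagonal and entries $Y_{kj}/(z_k-z_j)$ for $k\ne j$. Then $\|\cM(Y)\|\le C\|Y\|/\gamma$.
\end{lemma}

\begin{proof}
Scale so that $\gamma=1$. Fix a smooth $\chi$ supported in $\frac12\le|z|\le2$ with $\sum_{l\ge0}\chi(2^{-l}z)=1$ for $|z|\ge1$. The function $g(z)=\chi(z)/z$ is the Fourier transform of some $\phi\in L^1(\R^2)$. Hence $\sum_{l\ge0}2^{-l}g(2^{-l}z)$ is the Fourier transform of a function $\Phi$ with $\|\Phi\|_1\le2\|\phi\|_1$. This sum equals $1/z$ for $|z|\ge1$ and vanishes at $0$. Therefore $\cM(Y)=\int\Phi(x)U_xYU_x^*\,dx$, where $U_x=\diag(e^{-\ii x\cdot z_j})$ is unitary.
\end{proof}

\begin{theorem}\label{gap}
Suppose that $\epsilon\le\gamma/12$. Then $\cL$ has exactly $n$ second-order stationary points, namely the local minimizers $(\Lambda_j,v_j)$ of Proposition \ref{unique}, and
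\begin{equation}\label{entry}
|\ip{v_j}{v_k}|\le\frac{5\epsilon^2}{|z_j-z_k|^2}\qquad(j\ne k).
\end{equation}
Put $V=[v_1,\dots,v_n]$, and let $D_1,D_2$ be the real diagonal matrices with $D_1+\ii D_2=\diag(\Lambda_j)$. If $\epsilon\le c_0\gamma$, then
\begin{equation}\label{opn}
\|V^TV-I\|\le C\min\Big\{\frac{\epsilon^2}{\gamma^2},\frac{\delta^2}{\gamma^4}\Big\},\qquad \|AV-VD_1\|+\|BV-VD_2\|\le\frac{C\delta}{\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{free}(ii), each second-order stationary point lies over one of the $n$ disjoint discs of Proposition \ref{unique}. This gives the count. With $d=|z_j-z_k|\ge12\epsilon$ we have
$|\Lambda_j-\Lambda_k|^2-\xi_j-\xi_k\ge(d-4\epsilon)^2-2\epsilon^2\ge\frac{31}{72}d^2$, so Lemma \ref{ident} gives \eqref{entry}. Now let $\theta=\epsilon/\gamma\le c_0$. Choose signs so that $V_{jj}\ge0$; this does not affect \eqref{opn}.

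\emph{Step 1: expansion of $V$.} Fix $j$ and write $v=v_j$, $Y_a=N_a-(z_j)_a$ and $b=\Lambda_j-z_j$. Then $X_a=Y_a+E_a-b_a$ and $r_a=Y_av+E_av-b_av$. In particular $\sum_a\|Y_av\|^2\le(4\epsilon)^2$. Since also $\sum_a\|Y_av\|^2\ge\gamma^2(1-V_{jj}^2)$, we get $0\le1-V_{jj}\le16\theta^2$. The equation $\sum_aX_ar_a=\xi_jv$ can be rearranged as
\[
\sum_aY_a^2v+\sum_aY_aE_av=s_j:=\xi_jv+\sum_ab_aY_av-\sum_a(E_a-b_a)r_a ,
\]
and $\|s_j\|\le(1+8+3)\epsilon^2$. Taking the $k$th coordinate, for $k\ne j$, gives
\begin{equation}\label{coord}
V_{kj}=-\sum_a\cM_a(E_aV)_{kj}+S_{kj},\qquad S_{kj}=\frac{(s_j)_k}{|z_k-z_j|^2}.
\end{equation}
Here $\cM_1=\operatorname{Re}\cM$ and $\cM_2=-\operatorname{Im}\cM$ act on real matrices; thus $\cM_a$ multiplies the $(k,j)$ entry by $(z_k-z_j)_a/|z_k-z_j|^2$. Set $S_{jj}=0$.

Comparing areas of disjoint discs in the plane shows that $\sum_{j\ne k}|z_k-z_j|^{-4}\le C\gamma^{-4}$. By the Cauchy--Schwarz inequality, for every $x\in\R^n$,
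\[
\|Sx\|^2\le\sum_k\Big(\sum_{j\ne k}|z_k-z_j|^{-4}\Big)\sum_j(s_j)_k^2x_j^2\le C\theta^4\|x\|^2 .
\]
Now \eqref{coord} and Lemma \ref{schur} give $\|V-I\|\le C\theta\|V\|+C\theta^2$. For small $c_0$ this implies $\|V-I\|\le C\theta$ and $\|V\|\le2$. Inserting this bound in \eqref{coord} once more, we obtain
\begin{equation}\label{expand}
\|V-I-\Omega\|\le C\theta^2,\qquad \Omega:=-\sum_a\cM_a(E_a),\qquad\|\Omega\|\le C\theta .
\end{equation}
The matrix $\Omega$ is skew-symmetric. Therefore $\|V^TV-I\|\le C\theta^2$.

\emph{Step 2: the residual.} Put $T=A+\ii B$, $N=\diag(z_j)$, $Z=\diag(\Lambda_j)$, $\Xi=\diag(\xi_j)$ and $W=TV-VZ$. The $j$th column $w_j$ of $W$ is orthogonal to $v_j$ and has norm $\sqrt{\xi_j}$. Hence $\|\Xi\|\le\min\{\epsilon\|W\|,\|W\|^2\}$. From $(T-\Lambda_j)^*(T-\Lambda_j)=Q(\Lambda_j)+\ii[A,B]$ we get $T^*W-WZ^*=V\Xi+\ii[A,B]V$. Thus
\[
N^*W-WN^*=V\Xi+\ii[A,B]V-(T-N)^*W+W(Z-N)^* .
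\]
The right side has norm at most $2\delta+6\epsilon\|W\|$. By Lemma \ref{schur} for the points $\bar z_j$, the off-diagonal part of $W$ has norm at most $C\delta/\gamma+C\theta\|W\|$. On the diagonal, $|W_{jj}|=|\ip{e_j-v_j}{w_j}|\le C\theta\|W\|$. For small $c_0$ it follows that $\|W\|\le C\delta/\gamma$. Taking real and imaginary parts gives the second bound in \eqref{opn}.

\emph{Step 3: the Gram matrix $G=V^TV$.} Lemma \ref{ident} says that
\[
|\Lambda_j-\Lambda_k|^2G_{jk}=\big(\Xi G+G\Xi-2\operatorname{Re}(W^*W)\big)_{jk}.
\]
The points $\Lambda_j$ are $\frac23\gamma$-separated and $G_{jj}=1$. Apply Lemma \ref{schur} for the points $\Lambda_j$ and then for $\bar\Lambda_j$. This gives $\|G-I\|\le C\|W\|^2/\gamma^2\le C\delta^2/\gamma^4$.
\end{proof}

We now specialize to the Gaussian model. The proof of Theorem \ref{old} uses the smallest gap of a single matrix. Two eigenvalue pairs, however, are close only if both matrices have a small gap at the same index, which is much rarer. The following estimate is proved in Appendix \ref{app}.

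\begin{proposition}\label{rand}
In the Gaussian model, for all $n\ge2$ and $t>0$,
\[
\PP(\gamma\le tn^{-3/4})\le Ct^4,\qquad \PP(\gamma>tn^{-3/4})\le Ct^{-4}+2e^{-n}.
\]
\end{proposition}

\begin{theorem}\label{main}
Let $n\ge3$ and $0<p<1$, and take $(N_1,N_2)$ from the Gaussian model.
\begin{enumerate}
\item[(i)] With probability at least $1-p$, the following holds for all $\epsilon\le cp^{1/4}n^{-3/4}$ and all symmetric perturbations of size at most $\epsilon$. Problem \eqref{OP1} has exactly $n$ local minimizers, and their vectors satisfy
\[
\|V^TV-I\|\le Cp^{-1/2}n^{3/2}\epsilon^2 .
\]
\item[(ii)] With probability at least $1-p-2e^{-n}$, there is a symmetric perturbation of size at most $Cp^{-1/4}n^{-3/4}$ for which \eqref{OP1} has exactly $n-1$ local minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{gap} and the first bound in Proposition \ref{rand}. For (ii), note that $\gamma>0$ almost surely. By the second bound it suffices to construct such a perturbation of size at most $\gamma$.

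Relabel so that $|z_1-z_2|=\gamma$, and move both points to their midpoint. This is a perturbation of size $\gamma/2$, and it leaves the pair commuting. The points $z_3,\dots,z_n$ are distinct and differ from the midpoint. Translating or rotating the $\Lambda$-plane, with the corresponding change of the matrices, preserves $\cL$ and the sizes of perturbations. So we may assume that $z_1=z_2=0$ and $z_3=(g,0)$ with $g>0$. Now add $t(e_2e_3^T+e_3e_2^T)$ to the second matrix, with $0<t<\gamma/2$ small.

Apply Theorem \ref{free}(ii) and Proposition \ref{unique} to the new commuting pair, with $\epsilon=t$. There is exactly one local minimizer near each $z_j$ with $j\ge3$, and any other has $|\Lambda|\le3t$. For such $\Lambda=(\lambda,\mu)$, the matrix $Q(\Lambda)-|\Lambda|^2$ is block diagonal. It vanishes on $e_1$ and is positive on $e_j$ for $j\ge4$. On the span of $e_2,e_3$ it equals
\[
\begin{pmatrix}t^2&-2\mu t\\-2\mu t&g^2-2g\lambda+t^2\end{pmatrix},
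\]
which is positive definite for small $t$. So $\pm e_1$ are the only lowest unit eigenvectors of $Q(\Lambda)$. The only remaining candidate is therefore $(0,e_1)$, which is a global minimizer. The total is $n-1$.
\end{proof}

\section{Vector-wise joint diagonalization algorithm}\label{s3}

We recall the two algorithms of \cite{LLY} in the form analyzed below.

\medskip\noindent\textbf{Algorithm 1} (VJD, \cite[Algorithm 2]{LLY}). Fix a tolerance $\eta>0$. For $j=1,\dots,n$, let $S_{j-1}$ be the set of unit vectors orthogonal to the $j-1$ vectors already found. Take a global minimizer of
\begin{equation}\tag{OP$_2$}\label{OP2}
\min\{\cL(\Lambda,v)\ ;\ \Lambda\in\R^2,\ v\in\Sp,\ \dist(v,S_{j-1})\le\eta\}.
\end{equation}
Collect the vectors in $V$ and the points $\Lambda$ in $D_1+\ii D_2$. Output $D_1,D_2$ and the orthogonal polar factor $U$ of $V$.

\medskip\noindent\textbf{Algorithm 2} (approximate Newton method for \eqref{OP1}, \cite[Algorithm 3]{LLY}). We use the projected Euclidean Hessian, called $H_2$ in \cite{LLY}, and stopping tolerance zero. Given $u=u_k\in\Sp$, put $Q=Q(\Lambda(u))$ and $P_u=I-uu^T$. If $Q$ is singular, we stop and return a unit null vector of $Q$, which is an exact common eigenvector. Otherwise solve
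\begin{equation}\label{newton}
2P_uQP_us=-\grad\tL(u),\qquad s\perp u,
\end{equation}
and set $u_{k+1}=(u+\alpha s)/\|u+\alpha s\|$. The step $\alpha$ is found by backtracking from $1$ until $\tL(u_{k+1})\le\tL(u)+\tau\alpha\ip{\grad\tL(u)}{s}$, where $\tau\in(0,\frac12)$ is fixed.

\medskip
The next lemma identifies Algorithm 2 as an inverse iteration. It is analogous to the monotonicity of residuals in Rayleigh quotient iteration \cite{Par}.

\begin{lemma}\label{inv}
If $Q=Q(\Lambda(u))$ is nonsingular, then $\alpha=1$ is accepted. The next iterate is $F(u):=Q^{-1}u/\|Q^{-1}u\|$, and
\begin{equation}\label{desc}
(1+\|s\|^2)\,\tL(F(u))\le\tL(u)-\ip{s}{Qs}.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{newton} says that $P_uQ(u+s)=0$. So $Q(u+s)=\beta u$ with $\beta=\ip{u+s}{Q(u+s)}>0$, and $(u+s)/\|u+s\|=F(u)$. From $\ip{s}{Q(u+s)}=0$ we get
\[
\ip{\grad\tL(u)}{s}=-2\ip{s}{Qs},\qquad \beta=\tL(u)-\ip{s}{Qs}.
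\]
Since $\tL(F(u))\le\cL(\Lambda(u),F(u))=\beta/(1+\|s\|^2)$, inequality \eqref{desc} follows. It implies $\tL(F(u))\le\tL(u)+\frac12\ip{\grad\tL(u)}{s}$, so the unit step is accepted.
\end{proof}

\section{Error analysis}\label{s4}

\subsection{Convergence of the approximate Newton method}

We use two standard facts, in the manner of \cite{AMA} and \cite{Lee} respectively.
\begin{itemize}
\item \emph{\L ojasiewicz inequality} (see \cite{AMA}). Let $f$ be real analytic on $\Sp$ and let $\ell\in\R$. There are $\vartheta\in(0,1)$ and $b>0$ such that $\|\grad f\|\ge b(f-\ell)^\vartheta$ wherever $f-\ell$ is positive and small enough.
\item \emph{Center-stable manifold theorem} \cite[Theorem III.7]{Shub}. Let $F$ be a smooth local diffeomorphism near a fixed point $v$, and suppose that $DF(v)$ has an eigenvalue of modulus greater than one. Then $v$ has an open neighborhood $O_v$ such that the points whose forward orbits stay in $O_v$ lie in a $C^1$ disc of positive codimension.
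\end{itemize}

\begin{theorem}\label{conv}
Let $A,B$ be real symmetric. For almost every $u_0\in\Sp$, Algorithm 2 has the following properties.
\begin{enumerate}
\item[(i)] It stops at a common eigenvector, or $\tL(u_k)\to0$, or $u_k$ converges to a second-order stationary point. In all cases the final or limiting cost is at most $\min\{\delta,3\epsilon^2\}$.
\item[(ii)] If $\epsilon\le c_0\gamma$, it stops at, or converges to, some $v=\pm v_j$. In the case of convergence,
\[
\|u_{k+1}-v\|\le\Big(\frac{9\xi_j}{\gamma^2}+o(1)\Big)\|u_k-v\|,\qquad \frac{\xi_j}{\gamma^2}\le C\min\Big\{\frac{\epsilon^2}{\gamma^2},\frac{\delta^2}{\gamma^4}\Big\}.
\]
If also $\xi_j=0$, as happens when $[A,B]=0$, then $\|u_{k+1}-v\|=O(\|u_k-v\|^5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v$ be a stationary point at which $Q$ is invertible on $v^\perp$. Near $v$, equation \eqref{newton} defines $s$ smoothly, and $u\mapsto(u+s)/\|u+s\|$ is a smooth extension of $F$. Differentiating and using \eqref{hess}, we find
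\begin{equation}\label{DF}
DF(v)=I-\tfrac12Q^{-1}\Hess\tL(v)=Q^{-1}\Big(\xi+4\sum_ar_ar_a^T\Big)\quad\text{on }v^\perp .
\end{equation}
By \eqref{desc}, $\tL(u_k)$ decreases. For (i) we may assume that the algorithm does not stop and that $\ell=\lim\tL(u_k)>0$. Write $Q_k=Q(\Lambda(u_k))$, and let $s_k$ be the $k$th direction.

\emph{Step 1: the iterates converge.} Put $a_k=\tL(u_k)-\ell$. By \eqref{desc}, $a_k-a_{k+1}\ge\ell\|s_k\|^2$. By \eqref{newton}, $\|\grad\tL(u_k)\|\le M\|s_k\|$ with $M$ independent of $k$. If some $a_k$ vanishes, the sequence is eventually constant. Otherwise, for large $k$, concavity and the \L ojasiewicz inequality give
\[
a_k^{1-\vartheta}-a_{k+1}^{1-\vartheta}\ge(1-\vartheta)a_k^{-\vartheta}(a_k-a_{k+1})\ge(1-\vartheta)\frac{b\ell}{M}\|s_k\| .
\]
Hence $\sum_k\|u_{k+1}-u_k\|\le\sum_k\|s_k\|<\infty$. The limit $v$ is stationary and has $\xi=\ell>0$.

\emph{Step 2: limits at which $Q$ is singular.} Any null vector $e$ of $Q(\Lambda(v))$ is a common eigenvector of $A$ and $B$, so $Q_ke=|\Lambda(u_k)-\Lambda(v)|^2e$. Also $Q_ku_{k+1}=\beta_ku_k$, where $\beta_k=\|Q_ku_{k+1}\|\to\ell$. Therefore
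\[
\ip{e}{u_{k+1}}=\frac{\beta_k}{|\Lambda(u_k)-\Lambda(v)|^2}\ip{e}{u_k}.
\]
These factors are nonzero and tend to infinity, which forces $\ip{e}{u_0}=0$. So $u_0$ is orthogonal to one of the finitely many nonzero common eigenspaces. Such $u_0$ form a null set.

\emph{Step 3: saddle points.} Let $\Sigma$ be the set of stationary points at which $Q\succ0$ and the Hessian has a negative eigenvalue. We may assume that $\Sigma$ is not empty. At $v\in\Sigma$, formula \eqref{DF} shows that $DF(v)$ is invertible and has an eigenvalue greater than one. Cover $\Sigma$ by countably many of the neighborhoods $O_v$. Every orbit converging to a point of $\Sigma$ then meets a fixed null set, the union of the corresponding discs.

It remains to see that preimages of null sets under $F$ are null. Where $F$ is defined, it is the normalization of the polynomial map $\widehat F(u)=\operatorname{adj}(Q(\Lambda(u)))u$. So $DF(u)$ is singular exactly where the polynomial $\det\big(D\widehat F(u)P_u+\widehat F(u)u^T\big)$ vanishes. This polynomial is nonzero on $\Sigma$, so its zeros form a null subset of the sphere. Off that subset $F$ is a local diffeomorphism, and the claim follows. Together with Theorem \ref{free}, this proves (i).

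\emph{Step 4: rates.} By \eqref{DF} and Proposition \ref{unique},
\[
\|DF(v_j)\|\le5\xi_j/f_2(\Lambda_j)\le9\xi_j/\gamma^2\le1/16 .
\]
So each $\pm v_j$ attracts all nearby points at the stated rate. By Theorem \ref{gap}, every second-order stationary point, and in particular every zero of $\tL$, is one of these points. Hence each alternative in (i) leads to some $\pm v_j$. The bound on $\xi_j$ follows from Proposition \ref{unique} and \eqref{opn}.

If $\xi_j=0$, then $v$ is a common eigenvector and $\Lambda(u)-\Lambda_j=O(\|u-v\|^2)$. So $Q(\Lambda(u))$ has the eigenvector $v$ with eigenvalue $O(\|u-v\|^4)$, and it stays bounded below on $v^\perp$. One step of $F$ therefore multiplies the tangent of the angle to $v$ by $O(\|u-v\|^4)$.
\end{proof}

\subsection{Accuracy of the joint diagonalization}

Algorithm 1 presupposes that \eqref{OP2} is solved globally. Part (b) below reaches the same output without that assumption.

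\begin{theorem}\label{vjd}
Suppose that $\epsilon\le c_0\gamma$. Each of the following procedures yields all $n$ local minimizers $(\Lambda_j,v_j)$, in the limit in case (b):
\begin{enumerate}
\item[(a)] Algorithm 1, with any tolerance $\eta\in[C\epsilon/\gamma,1]$;
\item[(b)] Algorithm 2, started from a lowest eigenvector of $Q(\zeta)$ for each of the $n$ eigenvalues $\zeta$ of $A+\ii B$.
\end{enumerate}
The orthogonal polar factor $U$ of $V$ satisfies $\mathcal J(D_1,D_2,U)\le C\delta^2/\gamma^2$.
\end{theorem}

\begin{proof}
Let $\theta=\epsilon/\gamma$. If $\cL(\Lambda,u)\le9\epsilon^2$, then $\sum_k|\Lambda-z_k|^2\ip{u}{e_k}^2\le16\epsilon^2$. Hence some $z_j$ is within $4\epsilon$ of $\Lambda$, and $1-\ip{u}{e_j}^2\le36\theta^2$. With \eqref{expand}, this shows that for a unique $j$,
\begin{equation}\label{loc}
|\Lambda-z_j|\le4\epsilon,\qquad \min_\pm\|u\pm v_j\|\le C\theta .
\end{equation}

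(a) Suppose that the vectors found so far are $v_k$, $k\in\mathcal I$, and let $S$ be the unit sphere of their orthogonal complement. Then $\dist(v_k,S)=\sqrt2$ for $k\in\mathcal I$. By \eqref{opn}, $\dist(v_k,S)\le C\theta^2$ for $k\notin\mathcal I$. The latter vectors are feasible, so a minimizer $(\Lambda,u)$ of \eqref{OP2} has cost at most $\epsilon^2$ and satisfies \eqref{loc} for some $j$. Since $\eta\le1$, feasibility excludes $j\in\mathcal I$. Then $\dist(u,S)\le C\theta$, which is less than $\eta$ if the constant in (a) is large enough. So the constraint is inactive and $(\Lambda,u)$ is a local minimizer of \eqref{OP1}. It must be $(\Lambda_j,v_j)$.

(b) With $T$ and $N$ as before, $\|T-N\|\le\sqrt2\,\epsilon$. By the Bauer--Fike theorem and continuity along $N+t(T-N)$, each disc $|\zeta-z_j|\le\sqrt2\,\epsilon$ contains exactly one eigenvalue of $T$. For that eigenvalue, \eqref{weyl} gives $\cL(\zeta,u_0)\le(1+\sqrt2)^2\epsilon^2<9\epsilon^2$. So $u_0$ satisfies \eqref{loc} with index $j$.

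By \eqref{desc}, every $(\Lambda(u_k),u_k)$ has cost at most $9\epsilon^2$ and satisfies \eqref{loc} with some index. Thus $f_2(\Lambda(u_k))\ge(\gamma-5\epsilon)^2$. If $s_k\neq0$, the compression of $Q_k$ to the span of $u_k,s_k$ has trace at least $f_2$. With \eqref{desc}, this gives
\[
\big((\gamma-5\epsilon)^2-9\epsilon^2\big)\|s_k\|^2\le\ip{s_k}{Q_ks_k}\le\tL(u_k)-\tL(u_{k+1})\le9\epsilon^2 .
\]
So $\|s_k\|\le C\theta$, and the index in \eqref{loc} remains $j$. If the algorithm stops, it returns a global minimizer with this index, which is $\pm v_j$. Otherwise $s_k\to0$, and every accumulation point is stationary with $\xi\le9\epsilon^2<f_2/5$. Such a point has $\xi=f_1$ and a positive definite Hessian \eqref{hess}, so it is $\pm v_j$. Convergence follows from Step 4 above.

Finally, write $V=UP$ with $P=(V^TV)^{1/2}\succeq\frac12I$. Put $M=U^TAU-D_1$ and $R=AV-VD_1$. Then $MP+PM=U^TR+R^TU$, and hence
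\[
M=\int_0^\infty e^{-tP}(U^TR+R^TU)e^{-tP}\,dt .
\]
By \eqref{opn}, $\|M\|\le2\|R\|\le C\delta/\gamma$. The same argument applies to $B$.
\end{proof}

\section{Examples}\label{s5}

\begin{example}[The constant in $\xi\le\delta$ is optimal]
Let $t>0$. On $\C^4$, with basis $e_0,\dots,e_3$, define $Te_0=0$, $Te_1=e_0$, $Te_2=\sqrt{2+t}\,e_1$ and $Te_3=e_2$. Write $T=A+\ii B$ with $A,B$ Hermitian, and view $A,B$ as real symmetric matrices on $\R^8$. Then $A^2+B^2=\frac12\diag(1,3+t,3+t,1)$ and $\delta=(1+t)/2$. For a unit vector $x$,
\[
\tL(x)=\tfrac12+(1+\tfrac t2)(|x_1|^2+|x_2|^2)-\big|\bar x_0x_1+\sqrt{2+t}\,\bar x_1x_2+\bar x_2x_3\big|^2 .
\]
As $x\to e_0$, the subtracted term is at most $(1+o(1))(|x_1|^2+|x_2|^2)$. So $e_0$ is a local minimizer, with $\xi=\frac12=\delta/(1+t)$.
\end{example}

\begin{example}[The constant $\kappa_m$ is optimal]\label{cube}
Let $0<\kappa<\kappa_m$ and $t=1/(1+\kappa)$. Index an orthonormal basis $(u_S)$ by the subsets $S$ of $\{1,\dots,m\}$, and let $N_au_S=u_{S\triangle\{a\}}$. These matrices commute, and their joint spectrum is $\{\pm1\}^m$. Put $A_au_S=(1-t)u_{S\triangle\{a\}}$ if $S\subset\{a\}$, and $A_au_S=(1+t)u_{S\triangle\{a\}}$ otherwise. Then $E_a^2=t^2I$, so we may take $\epsilon=t\sqrt m$.

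The matrix $Q(0)$ is diagonal, and $(0,u_\emptyset)$ is stationary with $r_a=(1-t)u_{\{a\}}$. The Hessian \eqref{hess} equals $8mt$ on $u_S$ for $|S|\ge2$. For $|S|=1$ it equals $8((m-1)t-(1-t)^2)$, which is positive because $\kappa<\kappa_m$. So this point is a local minimizer, with $\xi=\kappa^2\epsilon^2$ and $\min_j|\Lambda-z_j|=(1+\kappa)\epsilon$. Thus, in Theorem \ref{free}(ii), the distance bound is optimal for all $m\ge2$, and the bound on $\xi$ is optimal for all $m\ge3$.
\end{example}

\begin{example}[Second-order overlaps occur]
Take $A=N_1=\diag(0,1,2)$, $N_2=0$ and $B=t\big(e_3(e_1+e_2)^T+(e_1+e_2)e_3^T\big)$ with $t>0$ small. Then $\gamma=1$, $\epsilon=\sqrt2\,t$ and $\delta=\sqrt5\,t$. Here $\Omega=0$ in \eqref{expand}, so $v_j=e_j+O(t^2)$. At both $v_1$ and $v_2$ we have $r_1=O(t^2)$ and $r_2=te_3+O(t^2)$. Lemma \ref{ident} gives $\ip{v_1}{v_2}=-2t^2+O(t^3)$. So the powers of $\epsilon$ and $\delta$ in the first bound of \eqref{opn} cannot be raised.
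\end{example}

\section{Conclusion}

Every local minimum value of \eqref{OP1} is at most the norm of the commutator. When $\epsilon\le c_0\gamma$, there are exactly $n$ local minimizers, and they are orthogonal up to second order. In the Gaussian model, $n^{-3/4}$ is the scale at which a worst-case perturbation can first remove one of them.

Three questions remain. For pairs, we have shown only that the best constant in $\xi\le3\epsilon^2$ lies between $(3+\sqrt5)/2$ and $3$. For random noise, the threshold may be larger than the worst-case one. Finally, global convergence of the projected Newton iteration for \eqref{OP2}, left open in \cite{LLY}, is not proved here; Theorem \ref{vjd}(b) avoids that iteration.

\appendix
\section{Proof of Proposition \ref{rand}}\label{app}

Let $x$ have density \eqref{goe} and put $g_i=x_{i+1}-x_i$. Both eigenvalue lists increase, so $\gamma=\min_i\Delta_i$, where $\Delta_i=|z_{i+1}-z_i|$ is the length of a vector of two independent copies of $g_i$. The smallest gap of a single GOE matrix is studied in \cite{FTW}, and log-concavity is applied to individual gaps in \cite{Joh}. We need a quadratic small-gap bound that is uniform in $i$, and we prove it directly.

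Fix $i$. Use as coordinates $g=g_i$, the midpoint $y=(x_i+x_{i+1})/2$, and the other $x_k$. The function $\varphi/g$ is log-concave. It is also nonincreasing in $g>0$, because it depends on $g$ only through the ordering constraints and the factor
\begin{equation}\label{mono}
e^{-g^2/4}\prod_{k\ne i,i+1}\big((y-x_k)^2-g^2/4\big).
\end{equation}
Marginals of log-concave functions are log-concave \cite{Pre}. So $g_i$ has a density $s\psi(s)$ on $(0,\infty)$, with $\psi$ log-concave and nonincreasing. In particular $h=\psi(0+)$ is finite.

\emph{Step 1: $\PP(g_i\ge c/\sqrt n)\ge\frac12$.} This is the interlacing argument of Nguyen, Tao and Vu \cite[Section 4]{NTV}. Realize $x$ as the spectrum of a GOE matrix with leading $(n-1)\times(n-1)$ block $X'$, and let $w$ be its last column without the diagonal entry. Let $(u',b)$ be a unit eigenvector for $x_i$. Let $u$ be a unit eigenvector of $X'$ for its $i$th eigenvalue $x_i'\in[x_i,x_{i+1}]$. The eigenvalue equation gives $(x_i'-x_i)\ip{u}{u'}=-b\ip{u}{w}$, so $g_i\ge|b|\,|\ip{u}{w}|$. Here $\ip{u}{w}$ is a centered Gaussian of variance $\frac12$, and $|b|$ is distributed as the modulus of a coordinate of a uniform unit vector. Each of the events $|b|\ge c/\sqrt n$ and $|\ip{u}{w}|\ge c$ has probability at least $\frac34$, and the claim follows.

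\emph{Step 2: the lower tail.} Put $s_0=\sqrt{2e/h}$. Since $1\ge\psi(s_0)s_0^2/2$, we have $\psi(s_0)\le h/e$. By log-concavity, $\psi(s)\le he^{-s/s_0}$ for $s\ge s_0$. Therefore
\[
\PP(g_i\ge5s_0)\le6e^{-5}hs_0^2=12e^{-4}<\tfrac12 .
\]
Step 1 now gives $5s_0\ge c/\sqrt n$, that is, $h\le Cn$. Hence $\PP(g_i\le s)\le Cns^2$ for every $i$ and $s$. By independence of the two lists,
\[
\PP(\gamma\le s)\le\sum_i\PP(g_i\le s)^2\le Cn^3s^4 .
\]

\emph{Step 3: the upper tail.} A GOE matrix has norm at most $C\sqrt n$ with probability at least $1-e^{-n}$; see \cite[Section 2.3]{Tao}. So, for an absolute constant $C_1$, the event $\mathcal E=\{\sum_i\Delta_i\le C_1\sqrt n\}$ has probability at least $1-2e^{-n}$. Put $L=2C_1\sqrt n/(n-1)$. On $\mathcal E$, at least $(n-1)/2$ indices satisfy $\Delta_i\le L$. For $s\ge L$ this gives $\PP(\gamma>s)\le2e^{-n}$, so assume $s<L$.

Let $\mathcal G_i=\{\gamma>s,\ \Delta_i\le L\}$ and $\rho=s/L$. Let $\Gamma_i$ be the linear map that shrinks the $i$th gap of both lists by the factor $\rho$, keeping the two midpoints and all other eigenvalues fixed. It preserves the ordering and has determinant $\rho^2$. By \eqref{mono}, it multiplies the joint density by at least $\rho^2$. Hence $\PP(\Gamma_i\mathcal G_i)\ge\rho^4\PP(\mathcal G_i)$.

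The map $\Gamma_i$ does not decrease any other gap. So on $\Gamma_i\mathcal G_i$, the index $i$ is the only one with $\Delta_i\le s$, and these sets are pairwise disjoint. It follows that
\[
\frac{n-1}2\,\PP(\{\gamma>s\}\cap\mathcal E)\le\sum_i\PP(\mathcal G_i)\le\rho^{-4}.
\]
Thus $\PP(\gamma>s)\le Cn^{-3}s^{-4}+2e^{-n}$. Taking $s=tn^{-3/4}$ in Steps 2 and 3 proves the proposition. \qed

\end{document}
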